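# Cooling by Consensus: An Exponential Network Speedup for Distributed Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed annealing, $N$ agents minimize the average of nonconvex functions using consensus, local gradients and Gaussian noise. The paper shows that a network can anneal exponentially faster than a single agent. In the proposed algorithm, attraction fades with disagreement and neighbors swap their estimates. Agents running at inverse temperature $\theta$ then agree on an approximate Gibbs sample at inverse temperature $N\theta$. The assumptions are Lipschitz gradients, a dissipative average, finite-variance gradient noise, and i.i.d. pairwise links that are connected in the mean. In fixed dimension $d$, accuracy $\varepsilon$ takes $\exp(O(\log(1/\varepsilon)/(N\varepsilon)))$ iterations, times a polynomial in $N$, $1/\varepsilon$ and the inverse connectivity. If agents may hold several estimates, $\varepsilon^{-d-O(1)}$ gradient evaluations suffice. In contrast, linear consensus with constant weights on a fixed graph needs $e^{\Omega(1/\varepsilon)}$ evaluations in the worst case, for every $N$. For worst-case relaxation times of objective-independent potential couplings, the exponent is optimal up to the logarithm.

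## I. Introduction

Consider $N\ge2$ agents with local objectives $U_n:\mathbb R^d\to\mathbb R$. Using noisy local gradients and messages between neighbors, they seek a global minimizer of
$$U(x)=\frac1N\sum_{n=1}^N U_n(x).\tag{1}$$
Swenson, Kar, Poor and Moura [1] proposed the consensus + innovations recursion
$$x_n(t+1)=x_n(t)-\beta_t\sum_{l\in\Omega_n(t)}(x_n(t)-x_l(t))-\alpha_t\big(\nabla U_n(x_n(t))+\zeta_n(t)\big)+\gamma_tw_n(t).\tag{2}$$
Here $\Omega_n(t)$ is the set of neighbors, $\zeta_n$ is gradient noise and $w_n$ is Gaussian. They obtained convergence in probability by showing that the network average behaves like one centralized annealer [2].

That reduction also passes on the cost of centralized annealing. Accuracy $\varepsilon$ calls for a temperature of order $\varepsilon$, at which a barrier of height $E$ takes time $e^{\Omega(E/\varepsilon)}$ to cross. We ask whether having many agents can reduce this exponent.

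Our starting point is the averaged noise in [1], which has covariance $I_d/N$. (The cooling condition $c_\gamma^2/c_\alpha>C_0$ there should accordingly read $c_\gamma^2/(Nc_\alpha)>C_0$.) Agents that agree are thus $N$ times colder than each agent alone. Linear consensus does not profit from this, because the agents cross each barrier together. We couple the estimates in a chain whose bonds are tight, yet can be stretched arbitrarily far at polynomial cost. Such a chain is cold at equilibrium and crosses barriers one hot estimate at a time.

Our main contribution is a finite-time guarantee for the resulting algorithm. Let $\lambda$ be the connectivity of the network. Under Assumptions 1–4, all agents are $\varepsilon$-optimal with probability at least $1-\rho$ after
$$C\Big(\frac{N}{\varepsilon\rho\lambda}\Big)^{c}N^{d}\exp\Big(\frac{C\log(1/(\varepsilon\rho))}{N\varepsilon}\Big)\tag{3}$$
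iterations. The constant $c$ is absolute, and $C$ depends only on $d$ and the regularity constants. Each agent stores one vector and one label, and evaluates one gradient per iteration. The bound becomes polynomial once $N$ is of order $\varepsilon^{-1}\log(1/(\varepsilon\rho))$. The precise statements are Theorem 2 and Corollary 1 in Section IV.

Theorem 3 treats decaying weights and gives the error $O(\log\log t/(N\log t))$. Theorem 4 shows that (2), on deterministic graphs, has no such speedup. Theorem 5 shows that objective-independent potential couplings cannot improve on the factor $1/N$ in the exponent of the worst-case relaxation time.

Assumptions 1–2 concern the objectives, Assumption 3 the network, and Assumption 4 the noise. We need neither bounded gradient dissimilarity nor nondegenerate critical points.

**Related Work.** Reference [3] removes the dissimilarity condition of [1]. Rates for decentralized Langevin algorithms with linear consensus are known under strong convexity [4] or a log-Sobolev inequality for the target [5]. For multimodal objectives, the constants in such inequalities are exponential in the inverse temperature [6], [7].

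The closest speedups are centralized and use values of $U$. Infinite swapping [8] replaces the Arrhenius factor of a cold diffusion by that of a hot one, in a bound resembling our Theorem 1. Tempering and sequential Monte Carlo have polynomial cost on nondegenerate landscapes [9], [10]. Kontoyiannis and Meyn [11] obtain an exponent proportional to $1/(N\varepsilon)$ by returning the best of $N$ independent diffusions. Our agents never evaluate or compare objective values, and none of them knows $U$. The gradient-based swarm of [12] uses density-dependent noise, and its convergence is proved there in the mean-field limit on the circle.

Values can be recovered by integrating gradients, and grid search is polynomial in fixed dimension. We therefore claim no improvement in oracle complexity. Our results concern what annealing dynamics can achieve.

Several ingredients have precedents. Coupled replicas appear in [13], and the passage of a polymer over a barrier in [14]. Morita and Nishimori [15] obtain power-law coupling schedules for a ring of spin replicas at fixed temperature, with an exponent that deteriorates with system size. We use the canonical paths of Jerrum and Sinclair in the form given in [16]. Letting estimates travel between agents is an idea of [17], and our treatment of Markovian noise follows [18].

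**Organization.** Section II defines the algorithm. Section III gives the assumptions and analyzes the equilibrium of the chain. Section IV proves the convergence theorems and the lower bounds.

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Except in Theorem 5, $U$ is normalized so that $\min U=0$. The algorithm does not use this normalization. Let
$$Z_\theta=\int e^{-\theta U}dx,\qquad \pi_\theta(dx)=Z_\theta^{-1}e^{-\theta U(x)}dx.$$

The Poincaré constant $C_{\rm P}(\mu)$ is the least $T$ such that $\operatorname{Var}_\mu f\le T\int\|\nabla f\|^2d\mu$ for all *test functions*, meaning bounded $C^1$ functions with bounded gradient. It is the relaxation time of the Langevin diffusion for $\mu$. Put
$$\tau(\theta)=1\vee C_{\rm P}(\pi_\theta),\qquad E_*=\limsup_{\theta\to\infty}\theta^{-1}\log\tau(\theta).$$
Under the usual nondegeneracy conditions, $E_*$ is the critical depth of $U$ [6], [8].

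## II. Algorithm

The links active at time $t$ form a random matching $\mathcal M_t$. Let $q_{nl}=\mathbb P(\{n,l\}\in\mathcal M_t)$, and let $q$ be the average of $q_{nl}$ over pairs $n\ne l$.

Agent $n$ holds an estimate $x_n(t)$ and a label in $\{1,\dots,N\}$, initially $n$. Set $\Omega_n(t)=\{l\}$ if $\{n,l\}\in\mathcal M_t$ and the two labels differ by one. Otherwise $\Omega_n(t)$ is empty. An iteration has two steps.

1. Every agent replaces its estimate by
$$x_n(t)-\beta\sum_{l\in\Omega_n(t)}\psi\big(x_n(t)-x_l(t)\big)-\alpha\big(\nabla U_n(x_n(t))+\zeta_n(t)\big)+\gamma w_n(t).\tag{4}$$
2. Every matched pair tosses a fair coin. On heads, the two agents exchange their estimates and labels.

The weights are determined by a step $h\in(0,1)$, an inverse temperature $\theta\ge1$ and a tolerance $\eta\in(0,1)$, which may vary deterministically with $t$:
$$\alpha=h\theta,\qquad\beta=\frac hq,\qquad\gamma=\sqrt{2h},\qquad\delta=\Big(\frac{\eta}{N\theta}\Big)^2,\qquad\kappa=\frac{\eta}{N\theta^{d/2}}.$$
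Let $p_\delta(z)=c_d\,\delta(\delta^2+\|z\|^2)^{-(d+1)/2}$ be the Cauchy probability density on $\mathbb R^d$. The consensus function is defined by
$$K=p_\delta+\kappa,\qquad \psi(z)=-\nabla\log K(z)=\frac{(d+1)z}{\delta^2+\|z\|^2}\cdot\frac{p_\delta(z)}{p_\delta(z)+\kappa}.$$

For the analysis we order the estimates by label. Let $\sigma_t(i)$ be the agent holding label $i$, and let $y_i(t)=x_{\sigma_t(i)}(t)$. The conditional mean increment of $\mathbf y=(y_1,\dots,y_N)$ is $h\,b(\mathbf y,\sigma_t)$, where
$$b_i(\mathbf y,\sigma)=-\theta\nabla U_{\sigma(i)}(y_i)-\sum_{j:|j-i|=1}\frac{q_{\sigma(i)\sigma(j)}}{q}\,\psi(y_i-y_j).$$
Averaging over all permutations $\sigma$ gives $b(\mathbf y)=-\nabla H(\mathbf y)$, with
$$e^{-H(\mathbf y)}=\prod_{i=1}^Ne^{-\theta U(y_i)}\prod_{i=1}^{N-1}K(y_{i+1}-y_i).\tag{5}$$
We write $\mathcal Z=\int e^{-H}$, $\mu=e^{-H}/\mathcal Z$ and $\Theta=N\theta$. The factors $K$ in (5) are called *bonds*.

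**Remark 1.** The agents need to know $N$ and the scalar $q$. If exactly one link is active at a time, then $q=2/(N(N-1))$ on every topology.

## III. Intermediate Results

We first collect elementary bounds. We then show that $\mu$ is close to a consensus on a sample of $\pi_\Theta$ (Lemma 2), and that its relaxation time is controlled by that of $\pi_\theta$ (Theorem 1).

### A. Technical Results

**Assumption 1.** Each $U_n$ is $C^2$ with $L$-Lipschitz gradient, and $\|\nabla U_n(0)\|\le B$. The initial states are deterministic, with $\|x_n(0)\|\le B$.

**Assumption 2.** For some $m>0$ and all $x$, $\langle x,\nabla U(x)\rangle\ge m\|x\|^2-B$.

Let $\mathcal H_t$ be the $\sigma$-algebra generated by everything before iteration $t$.

**Assumption 3.** The matchings are i.i.d., $\mathcal M_t$ is independent of $\mathcal H_t$, and the coins are independent of each other and of both. The Laplacian $\bar L$ with edge weights $q_{nl}$ satisfies $\lambda_2(\bar L)\ge\lambda$ for some $\lambda\in(0,1]$.

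**Assumption 4.** We have $\mathbb E[\zeta_n(t)\mid\mathcal H_t]=0$ and $\mathbb E[\|\zeta_n(t)\|^2\mid\mathcal H_t]\le B^2$. The vector $(w_n(t))_n$ is standard Gaussian in $\mathbb R^{Nd}$ and independent of $\mathcal H_t$.

The random graphs of [1] yield such matchings. Each active link draws a uniform number and is kept if it beats all adjacent links. This reduces $\lambda_2$ by a factor of at most $2N$.

From now on $C$ denotes a constant depending only on $(d,L,m,B)$, and $c$ an absolute constant. The letter $P$ denotes a quantity of the form
$$C\big(N\theta/(\eta\lambda)\big)^c.$$
All three may change from line to line. For example, $q=\operatorname{tr}\bar L/(N(N-1))\ge\lambda/N$, so $1/q\le P$.

**Lemma 1.** *Let Assumptions 1–2 hold. For $\theta\ge1$ and $\varepsilon>0$:*

1. $C^{-1}\theta^{-d/2}\le Z_\theta\le C$;
2. $\pi_\theta(U>\varepsilon)\le C\theta^{d/2}e^{-(\theta-1)\varepsilon}$;
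3. $U(y)\le2U(x)+L\|y-x\|^2$;
4. $\tau(\theta)\le e^{C\theta}$.

*Proof.* By Assumption 2, a minimizer satisfies $\|x^*\|^2\le B/m$, and integration along rays gives $U(x)\ge m\|x\|^2/4-C$. Also $U(x)\le L\|x-x^*\|^2/2$. These bounds give part 1. Part 2 follows because $e^{-\theta U}\le e^{-(\theta-1)\varepsilon}e^{-U}$ on $\{U>\varepsilon\}$. Part 3 follows from Taylor's bound and $\|\nabla U\|^2\le2LU$.

For a test function $g$, integration by parts gives
$$\int g^2\big(\theta\langle x,\nabla U\rangle-d\big)d\pi_\theta=2\int g\langle x,\nabla g\rangle\, d\pi_\theta.$$
By Young's inequality and Assumption 2,
$$\int g^2\big(\tfrac12\theta m\|x\|^2-\theta B-d\big)d\pi_\theta\le\frac2m\int\|\nabla g\|^2d\pi_\theta.$$
The bracket is at least 1 outside the ball $\mathcal B=\{\|x\|^2\le2(B+d+1)/m\}$. Hence
$$\int g^2d\pi_\theta\le C\int\|\nabla g\|^2d\pi_\theta+C\theta\int_{\mathcal B}g^2d\pi_\theta.$$
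Subtract from $g$ its Lebesgue mean on $\mathcal B$. The Poincaré inequality of the ball, on which $0\le U\le C$, gives part 4. ∎

The Cauchy densities satisfy $p_\delta*p_s=p_{\delta+s}$. Their formula also gives
$$p_{\delta+s}\le(1+s/\delta)p_\delta,\qquad p_s\le Cs^{-d},\qquad\int_{\|z\|\le r}p_\delta\ge e^{-C\delta/r}\quad(r\ge\delta).\tag{6}$$
Direct differentiation gives, uniformly in $z$ and $\kappa$,
$$\|\psi\|+\delta\|\nabla\psi\|+\delta\|\partial_\delta\psi\|+\kappa\|\partial_\kappa\psi\|\le C/\delta.\tag{7}$$
Thus $b(\cdot,\sigma)$ and $b$ are $P$-Lipschitz and bounded by $P(1+\|\mathbf y\|)$. Since $\psi$ is odd and $\langle z,\psi(z)\rangle\ge0$,
$$\langle\mathbf y,b(\mathbf y)\rangle\le-m\|\mathbf y\|^2+N\theta B.\tag{8}$$

### B. Consensus

**Lemma 2.** *Let Assumptions 1–2 hold. Then $e^{-C\eta}\le\mathcal Z/Z_\Theta\le e^{C\eta}$. Moreover, $\mathbf Y\sim\mu$ can be coupled with $\xi\sim\pi_\Theta$ so that*
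$$\mathbb P\big(\max_i\|Y_i-\xi\|>\eta\big)\le C\eta.$$

*Proof.* Expand each bond in (5) as $p_\delta+\kappa$. A term with $j$ factors $\kappa$ splits the chain into $j+1$ blocks. On a block of length $k$, the arithmetic–geometric mean inequality gives
$$e^{-\theta\sum_iU(y_i)}\le\frac1k\sum_ie^{-k\theta U(y_i)}.$$
Since $p_\delta$ has mass one, the block integrates to at most $Z_{k\theta}$.

By Hölder's inequality, $k\mapsto\log Z_{k\theta}$ is convex. Hence $Z_{k\theta}\le Z_\theta D^{1-k}$ for $1\le k\le N$, where $D=(Z_\theta/Z_\Theta)^{1/(N-1)}$. The whole term is therefore at most $Z_\Theta(\kappa Z_\theta D)^j$. Lemma 1 and $N^{1/(N-1)}\le2$ give $D\le C\theta^{d/2}$. Summing the terms,
$$\mathcal Z\le Z_\Theta(1+\kappa Z_\theta D)^{N-1}\le e^{C\eta}Z_\Theta.$$

For the lower bound, let $r=\eta/\Theta$ and $G=\{\|y_{i+1}-y_i\|\le r\text{ for all }i\}$. Let $S_1=0,S_2,\dots,S_N$ be a random walk whose steps have density $p_\delta$ conditioned on $\|z\|\le r$. By (6) and $N\delta/r\le\eta$, for fixed $y_1=a$,
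$$\int\mathbf 1_G\,e^{-H}dy_2\cdots dy_N\ge e^{-C\eta}\,\mathbb E\,e^{-\theta\sum_iU(a+S_i)}.$$
The steps are centered, so $\mathbb EU(a+S_i)\le U(a)+LNr^2/2$. Also $\Theta Nr^2\le\eta$. By Jensen's inequality, the integral is at least $e^{-C\eta}e^{-\Theta U(a)}$. Integrating over $a$ gives the lower bound on $\mathcal Z$.

It also follows that $\mu$ dominates a measure on $G$ whose first marginal is $e^{-C\eta}\pi_\Theta$. On this part of $\mu$ set $\xi=Y_1$, so that $\|Y_i-\xi\|\le Nr\le\eta$. On the remainder, draw $\xi$ independently from $\pi_\Theta$. ∎

### C. Relaxation Time

We begin with one estimate tied to a fixed point by one bond. Write $\omega=e^{-\theta U}$.

**Lemma 3.** *Let Assumptions 1–2 hold, and let $\Gamma=C\eta^{-2}N^2\theta^{d+2}\tau(\theta)$. For every $a\in\mathbb R^d$ and every test function $g$ with $\int g\,d\pi_\theta=0$,*
$$\int g(u)^2K(u-a)\,\omega(u)\,du\le\Gamma\int\|\nabla g(u)\|^2K(u-a)\,\omega(u)\,du.$$

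*Proof.* Let $\ell=\theta^{-1/2}$. For each $u$, the set
$$\{v:\ \|v\|\le\ell,\ \langle v,\nabla U(u)\rangle\le0\}$$
has $p_\ell$-mass at least $1/C$. For $v$ in this set and $s\in[0,1]$, Taylor's bound gives $\omega(u)\le e^{L/2}\omega(u+sv)$. Also
$$g(u)^2\le2g(u+v)^2+2\int_0^1\|\nabla g(u+sv)\|^2ds.$$
Multiply by $\omega(u)$, average over these $v$, and then enlarge the range of $v$ to $\mathbb R^d$. This yields the pointwise bound
$$g^2\omega\le C\,(g^2\omega)*p_\ell+C\int_0^1(\|\nabla g\|^2\omega)*p_{s\ell}\,ds.$$
Integrate against $p_\delta(\cdot-a)$. The semigroup identity and (6) give
$$\int g^2\omega\,p_\delta(\cdot-a)\le C\theta^{d/2}\int g^2\omega+\frac C\delta\int\|\nabla g\|^2\omega\,p_\delta(\cdot-a).$$
Add $\kappa\int g^2\omega$ to both sides, and use $\kappa\le1$ together with
$$\int g^2\omega\le\tau(\theta)\int\|\nabla g\|^2\omega\le\frac{\tau(\theta)}\kappa\int\|\nabla g\|^2\omega\,K(\cdot-a).$$
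The resulting constant is $C(\delta^{-1}+\theta^{d/2}\tau(\theta)/\kappa)\le\Gamma$. ∎

**Theorem 1.** *Under Assumptions 1–2,*
$$C_{\rm P}(\mu)\le T:=C\eta^{-3}N^{d/2+4}\theta^{2d+2}\,\tau(\theta).$$

*Proof.* Let $\mathbf X,\mathbf Y$ be independent with law $\mu$, and put
$$\mathbf V^j=(Y_1,\dots,Y_j,X_{j+1},\dots,X_N),\qquad0\le j\le N.$$
For a test function $f$, let $f_k$ be its $\pi_\theta$-average in the $k$th variable. Then $f_k(\mathbf V^{k-1})=f_k(\mathbf V^k)$. Telescoping and the Cauchy–Schwarz inequality give
$$\operatorname{Var}_\mu f=\tfrac12\mathbb E\big(f(\mathbf X)-f(\mathbf Y)\big)^2\le N\sum_{k=1}^N\sum_{j\in\{k-1,k\}}\mathbb E\,(f-f_k)^2(\mathbf V^j).\tag{9}$$

For $0<j<N$, let $F_j=e^{-H}/K(y_{j+1}-y_j)$ be the weight of the chain with bond $j$ removed. Let $F_0=F_N=e^{-H}$. We claim that $\mathbf V^j$ has density at most $C\mathcal Z^{-2}F_j$.

To see this, integrate out the $N$ unused coordinates of $\mathbf X$ and $\mathbf Y$, starting from the free ends. Each contributes at most
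$$\sup_a\int K(u-a)\,\omega(u)\,du\le1+\kappa Z_\theta.$$
The claim follows because $(1+\kappa Z_\theta)^N\le C$.

For $j\in\{k-1,k\}$, the variable $y_k$ occurs in at most one bond of $F_j$. Fix the other variables and apply Lemma 3, or the Poincaré inequality of $\pi_\theta$ if there is no such bond. Since $F_j\le e^{-H}/\kappa$,
$$\mathbb E\,(f-f_k)^2(\mathbf V^j)\le\frac{C\Gamma}{\mathcal Z^2}\int\|\nabla_kf\|^2F_j\le\frac{C\Gamma}{\kappa\mathcal Z}\int\|\nabla_kf\|^2d\mu.$$
By (9), $C_{\rm P}(\mu)\le CN\Gamma/(\kappa\mathcal Z)$. Lemmas 1 and 2 give $1/\mathcal Z\le C(N\theta)^{d/2}$, which completes the proof. ∎

### D. Classical Results

We use four known facts. Below, $W$ is a standard Brownian motion.

**(F1)** *Interchange process* [19]. Let $R_{nl}$ act on functions of $\sigma$ by exchanging the labels of agents $n$ and $l$. The operator $\sum_{n<l}q_{nl}(I-R_{nl})$ has spectral gap $\lambda_2(\bar L)$.

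**(F2)** *Decay to equilibrium* [20, Ch. 4]. Suppose $C_{\rm P}(\mu)\le T$. Start $d\mathbf z=-\nabla H(\mathbf z)\,ds+\sqrt2\,dW$ from a law whose density with respect to $\mu$ is at most $R$. At time $S$ its law is within $Re^{-S/T}$ of $\mu$ in total variation.

**(F3)** *Girsanov–Pinsker bound* (see [21]). Let $b$ be Lipschitz and $\Delta$ progressively measurable, and let $d\mathbf z=(b(\mathbf z)+\Delta)\,ds+\sqrt2\,dW$. The law of $\mathbf z(S)$ is within $(\mathbb E\int_0^S\|\Delta\|^2ds)^{1/2}$ in total variation of the law obtained with $\Delta=0$ from the same initial distribution.

**(F4)** *Šidák's inequality* [22]. Centered jointly Gaussian variables $G_i$ satisfy $\mathbb P(\max_i|G_i|\le1)\ge\prod_i\mathbb P(|G_i|\le1)$.

## IV. Main Results

We first show that the algorithm follows the Langevin diffusion of $\mu$. The convergence theorems then follow from Lemma 2 and Theorem 1.

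### A. Comparison with the Diffusion

**Lemma 4.** *Let Assumptions 1 and 3 hold, and let $\Pi$ be the transition operator of $\sigma_t$. There is a function $\phi(\mathbf y,\sigma)$, $P$-Lipschitz in $\mathbf y$ and bounded by $P(1+\|\mathbf y\|)$, such that*
$$\phi(\mathbf y,\sigma)-\Pi\phi(\mathbf y,\sigma)=b(\mathbf y,\sigma)-b(\mathbf y).$$

*Proof.* We have $\Pi=\mathbb E\prod_{e\in\mathcal M_t}(I+R_e)/2$. Each product consists of at most $N/2$ commuting orthogonal projections, and lies below each of its factors. Hence
$$0\preceq\Pi\preceq I-\frac1N\sum_{n<l}q_{nl}(I-R_{nl}).$$
By (F1), $\Pi$ contracts mean-zero functions by the factor $1-\lambda/N$ in $L^2$ of the uniform measure.

If $f$ depends only on the positions of two given labels, so does $\Pi^kf$. The sup norm of such a function is at most $N$ times its $L^2$ norm. So if $f$ also has mean zero, then $\sum_{k\ge0}\|\Pi^kf\|_\infty\le N^2\|f\|_\infty/\lambda$.

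Now $b_i(\mathbf y,\sigma)-b_i(\mathbf y)$ is a linear combination of the mean-zero functions $\mathbf 1_{\{\sigma(i)=n\}}-1/N$ and $q_{\sigma(i)\sigma(j)}-q$. The coefficients are $-\theta\nabla U_n(y_i)$ and $-\psi(y_i-y_j)/q$. Therefore $\phi=\sum_{k\ge0}\Pi^k\big(b(\mathbf y,\cdot)-b(\mathbf y)\big)$ has the required properties. ∎

Consider any window of $J$ consecutive iterations, and renumber its states as $\mathbf y_0,\dots,\mathbf y_J$. Fix reference parameters $(h,\theta,\eta)$, which define $b,\mu,T$ and $P$. Put
$$S=Jh,\qquad M=1+\max_{k\le J}\|\mathbf y_k\|_2.$$
The quantity $M$ is finite because the drift grows at most linearly.

**Lemma 5.** *Let Assumptions 1–4 hold. There is a quantity $P_0$ of the form $P$ with the following property. Suppose that, throughout the window, each of the three parameters is within a factor $1\pm\nu$ of its reference value, where $\sqrt h\le\nu\le1/P_0$. Then:*

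*(a) $M\le2\|\mathbf y_0\|_2+P_0$. If $S\ge3/m$, then also $\|\mathbf y_J\|_2\le\frac12\|\mathbf y_0\|_2+P_0$.*

*(b) If $S\ge1$, then $\mathbf y_J$ can be coupled with $\xi\sim\pi_{N\theta}$ so that all $N$ estimates lie within $2\eta$ of $\xi$, except with probability at most*
$$C\eta+P_0\nu M\sqrt S+\exp\big(P_0M^2\log(1/h)-S/T\big).\tag{10}$$

*Proof.* *Step 1: decomposition.* By (4), (7) and Assumption 4,
$$\mathbf y_{k+1}=\mathbf y_k+h\,b(\mathbf y_k,\sigma_k)+\sqrt{2h}\,\mathbf w_k+\sqrt h\,\mathbf u_k+h\,\mathbf v_k,$$
where
$$\mathbb E[\mathbf u_k\mid\mathcal H_k]=0,\qquad\|\mathbf u_k\|_2+\|\mathbf v_k\|_2\le P\nu M.\tag{11}$$
Here $\mathbf w_k$ is the Gaussian noise ordered by label, which is still standard and independent of $\mathcal H_k$. The term $\mathbf u_k$ collects the gradient noise, the fluctuation of the matching, and the mismatch in $\gamma$. The term $\mathbf v_k$ is the mismatch in the mean drift. In particular, $\|\mathbf y_{k+1}-\mathbf y_k\|_2\le P\sqrt h\,M$.

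Put $\phi_k=\phi(\mathbf y_k,\sigma_k)$. Lemma 4 gives
$$\begin{aligned}b(\mathbf y_k,\sigma_k)-b(\mathbf y_k)={}&(\phi_k-\phi_{k+1})+\big[\phi_{k+1}-\phi(\mathbf y_k,\sigma_{k+1})\big]\\&+\big[\phi(\mathbf y_k,\sigma_{k+1})-\Pi\phi(\mathbf y_k,\sigma_k)\big].\end{aligned}$$
The first square bracket has $L^2$ norm at most $P\sqrt h\,M$, and we absorb it into $\mathbf v_k$. The second is a martingale difference of norm at most $PM$, and we absorb $\sqrt h$ times it into $\mathbf u_k$. Then (11) still holds, and
$$\mathbf y_{k+1}=\mathbf y_k+h\,b(\mathbf y_k)+\sqrt{2h}\,\mathbf w_k+\mathbf r_k,\qquad\mathbf r_k=h(\phi_k-\phi_{k+1})+\sqrt h\,\mathbf u_k+h\,\mathbf v_k.$$

*Step 2: turning the error into a small drift.* Let $\mathbf e_0$ be uniform on the ball of radius $\sqrt h$ in $\mathbb R^{Nd}$, independent of everything else. Define $\mathbf e_{k+1}=(1-h)\mathbf e_k+\mathbf r_k$. Treat the three parts of $\mathbf r_k$ by summation by parts, martingale orthogonality and the triangle inequality, respectively. This gives
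$$\|\mathbf e_k\|_2\le\sqrt h+2h\max_j\|\phi_j\|_2+\max_j\|\mathbf u_j\|_2+\max_j\|\mathbf v_j\|_2\le P\nu M.\tag{12}$$
The process $\mathbf z_k=\mathbf y_k-\mathbf e_k$ satisfies
$$\mathbf z_{k+1}=\mathbf z_k+h\big(b(\mathbf y_k)+\mathbf e_k\big)+\sqrt{2h}\,\mathbf w_k.$$

Using independent Brownian bridges, realize the $\sqrt h\,\mathbf w_k$ as increments of a Brownian motion $W$. At time $s\in[kh,(k+1)h)$, take the filtration generated by $\mathcal H_k$, $\mathbf e_0$ and the past of $W$. The interpolated process solves
$$d\mathbf z=(b(\mathbf z)+\Delta)\,ds+\sqrt2\,dW,\qquad\Delta(s)=b(\mathbf y_k)-b(\mathbf z(s))+\mathbf e_k.$$
Since $b$ is $P$-Lipschitz and $\|\mathbf z(s)-\mathbf z_k\|_2\le P\sqrt h\,M$, we have $\|\Delta(s)\|_2\le P\nu M$.

*Step 3: moments.* Itô's formula, (8) and Young's inequality give
$$\frac d{ds}\mathbb E\|\mathbf z\|^2\le-m\,\mathbb E\|\mathbf z\|^2+P+(P\nu M)^2.$$
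Combining this with (12),
$$\|\mathbf y_k\|_2\le e^{-mkh/2}\|\mathbf y_0\|_2+P+P\nu M.$$
Choose $P_0$ so large that the last term is at most $M/8$. Maximizing over $k$ gives $M\le2\|\mathbf y_0\|_2+P$. Substituting back at $k=J$, with $e^{-3/2}<1/4$, proves (a).

*Step 4: the final law.* By (F3), the law of $\mathbf z_J$ is within $P\nu M\sqrt S$ of that of the Langevin diffusion started from $\mathbf z_0$.

With probability at least $1-\eta^2$ we have $\|\mathbf y_0\|\le M/\eta$. Given such a value, $\mathbf z_0$ is uniform on a ball of volume at least $(h/(Nd))^{Nd/2}$. Moreover $\mathcal Z\le C$ and
$$H(\mathbf y)\le C\theta(N+\|\mathbf y\|^2)+N\log(1/\kappa).$$
So the conditional density of $\mathbf z_0$ with respect to $\mu$ is at most $\exp(PM^2\log(1/h))$.

By (F2) and Theorem 1, the total variation distance from the law of $\mathbf z_J$ to $\mu$ has a bound of the form (10). Couple $\mathbf z_J$ optimally with $\mathbf Y\sim\mu$, and couple $\mathbf Y$ with $\xi$ by Lemma 2. Finally, $\mathbb P(\|\mathbf e_J\|>\eta)\le P\nu M$ by (12). This proves (b). ∎

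### B. Convergence

We can now state the main result.

**Theorem 2.** *Let Assumptions 1–4 hold. Run the algorithm of Section II with constant parameters $(h,\theta,\eta)$, and put*
$$A=C\Big(\frac{N\theta}{\eta\lambda}\Big)^cN^{d/2}\theta^{2d}\,\tau(\theta).$$
*If $h\le1/A$ and $t\ge Ah^{-1}\log(1/h)$, then the state at time $t$ can be coupled with $\xi\sim\pi_{N\theta}$ so that*
$$\mathbb P\big(\max_n\|x_n(t)-\xi\|>2\eta\big)\le C\eta.\tag{13}$$
*In particular, $A^2\log A$ iterations suffice.*

*Proof.* By the choice of $C$ and $c$, we can arrange $A\ge P_2T$ for any prescribed $P_2$ of the form $P$. Take $P_2\ge P_0^2$, so that Lemma 5 applies with $\nu=\sqrt h$.

Part (a), applied to windows starting at time 0, gives $\sup_t\|\mathbf y(t)\|_2\le P$. Hence, for some $P_1$ not depending on $P_2$, the bound (10) on any window is at most
$$C\eta+P_1\sqrt{hS}+\exp\big(P_1\log(1/h)-S/T\big).$$
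Use the window ending at $t$ with
$$J=\big\lceil(P_1+1/\eta)\,T\,h^{-1}\log(1/h)\big\rceil.$$
The last term is then at most $e^{-1/\eta}\le\eta$. Also $hS\le P\log(P_2T)/P_2$, and $\log T\le P$ by Lemma 1. A large enough $P_2$ therefore makes the middle term at most $\eta$ and ensures $J\le t$. The $x_n(t)$ are a permutation of the $y_i(t)$, so (13) follows. ∎

**Remark 2.** Fix the problem and $\eta$, and let $\Theta\to\infty$. The network samples $\pi_\Theta$, in the sense of (13), within $\exp((2E_*/N+o(1))\Theta)$ iterations. The relaxation time of the centralized diffusion has exponent $E_*$ in place of $2E_*/N$. The gain is thus exponential whenever $N\ge3$ and $E_*>0$. The factor 2 comes from discretization and is absent from Theorem 1.

**Corollary 1.** *Let Assumptions 1–4 hold, and let $\varepsilon,\rho\in(0,1/2)$.*

*(i) There are constant parameters, depending only on $(d,L,m,B,N,\lambda,\varepsilon,\rho)$, such that $\mathbb P(\max_nU(x_n(t))>\varepsilon)\le\rho$ for every $t$ exceeding (3).*

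*(ii) If each agent may hold several estimates, the same accuracy is reached with at most $C'\rho^{-c}\varepsilon^{-d-c}$ gradient evaluations in total. Here $C'$ also depends on $N$ and $\lambda$.*

*Proof.* Let $\Theta_0=C\varepsilon^{-1}\log(1/(\varepsilon\rho))$. By Lemma 1, $\pi_\Theta(U>\varepsilon/4)\le\rho/2$ for all $\Theta\ge\Theta_0$. Take $\theta=1\vee(\Theta_0/N)$ and $\eta=\varepsilon\rho/C$. By (13) and Lemma 1, with probability at least $1-\rho$,
$$\max_nU(x_n(t))\le2U(\xi)+4L\eta^2\le\varepsilon.$$
Replacing $\theta^{2d+c}\tau(\theta)$ in $A$ by its upper bound $e^{C\theta}$ gives (3).

For (ii), let each agent simulate $k=\lceil\Theta_0/N\rceil$ virtual agents with its own objective. When two agents are matched, each selects one of its virtual agents uniformly at random. The virtual edge weights are $q_{nl}/k^2$.

The eigenvalues of the virtual Laplacian are those of $\bar L/k$, together with each $\bar L_{nn}/k$ repeated $k-1$ times. Since $\bar L_{nn}\ge\lambda(1-1/N)$, its gap is at least $\lambda/(2k)$. Apply (i) to the $kN\in[\Theta_0,\Theta_0+N]$ virtual agents. The exponential factor in (3) is then bounded, and multiplying by $kN$ gives the claim. ∎

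Every first-order method needs on the order of $\varepsilon^{-d/2}$ evaluations in the worst case on smooth nonconvex functions [23]. So the degree in (ii) must grow linearly in $d$.

The next result is the counterpart of the main theorem of [1].

**Theorem 3.** *Let Assumptions 1–4 hold. Let $c_\theta>0$ satisfy $c_\theta E_*<1/4$, and for large $t$ use*
$$h_t=t^{-1/2},\qquad\theta_t=c_\theta\log t,\qquad\eta_t=1/\log t.$$
*Then for all large $t$, (13) holds with $\eta=\eta_t$ and $\xi\sim\pi_{N\theta_t}$. Consequently,*
$$\mathbb P\Big(\max_nU(x_n(t))>\frac{3d\log\log t}{c_\theta N\log t}\Big)\to0.$$
*If $\pi_\Theta$ has a weak limit $\pi$ as $\Theta\to\infty$, then every $x_n(t)$ converges in law to $\pi$.*

*Proof.* Apply Lemma 5 to the window of length $J=\lfloor t^{3/4}\rfloor$ ending at $t$, with the parameters at time $t$ as reference. We may take $\nu=O(t^{-1/4})$. Also $S\sim t^{1/4}$ and $T\le t^{c_\theta E_*+o(1)}$, while $P_0=P_0(t)$ is a constant times a power of $\log t$.

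For large $t$, part (a) gives $\|\mathbf y(t)\|_2\le\frac12\|\mathbf y(t-J)\|_2+P_0(t)$. By induction, $\|\mathbf y(t)\|_2\le O(1)+2P_0(t)$. Hence (10) is at most
$$C\eta_t+t^{-1/8+o(1)}+\exp\big(t^{o(1)}-t^{1/4-c_\theta E_*-o(1)}\big),$$
which is at most $C\eta_t$ for large $t$. This proves (13) and the convergence in law.

By Lemma 1, $\pi_\Theta(U>d\Theta^{-1}\log\Theta)\to0$. The rate follows by taking $\Theta=N\theta_t$ and using $U(x_n(t))\le2U(\xi)+4L\eta_t^2$. ∎

### C. Lower Bounds

Both lower bounds already hold for $d=1$, with identical local objectives and exact gradients. Let $Q(x)=x^2/2$. Fix a smooth function $Q^\dagger$ with minimum 0 that equals $1+x^2/2$ on $[-1,1]$ and for large $|x|$.

**Theorem 4.** *Run the linear recursion (2) from $x_n(0)=0$ on $U=Q$ and on $U=Q^\dagger$, with the same deterministic graphs and weights.*

*(i) Suppose the graph and weights are constant, and let $\varepsilon\in(0,1)$. If $\mathbb P(U(x_n(t))\le\varepsilon)\ge3/4$ for every $n$ in both runs, then $Nt\ge\frac38e^{1/(4\varepsilon)}$.*

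*(ii) Let the graphs and weights vary arbitrarily with time. If $Q^\dagger(x_1(t))\to0$ in probability in the second run, then the first run satisfies*
$$\limsup_{t\to\infty}\ (\log t)\max_n\operatorname{Var}x_n(t)\ge1/2.$$

*Proof.* The run on $Q$ is a centered Gaussian process. Write $v(t)=\max_n\operatorname{Var}x_n(t)$ for this run. With common noise, the two runs coincide until some estimate leaves $[-1,1]$, and $Q^\dagger\ge1$ on that interval.

In (i), accuracy on $Q$ forces $v(t)\le2\varepsilon$. The covariance at time $s$ is $\gamma^2\sum_{j<s}\Lambda^j(\Lambda^j)^\top$ for a fixed matrix $\Lambda$, so $v$ is nondecreasing. An exit by time $t$ therefore has probability at most $2Nt\,e^{-1/(4\varepsilon)}$. Accuracy on $Q^\dagger$ requires this probability to be at least $3/4$.

In (ii), a limit superior below $1/2$ would give $\sum_{t,n}\mathbb P(|x_n(t)|>1)<\infty$, with every term less than 1. By (F4), with positive probability no estimate would ever leave $[-1,1]$. This contradicts the hypothesis. ∎

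For comparison, under Theorem 3 the estimates on $Q$ are asymptotically normal with variance $1/(c_\theta N\log t)$. One value of $c_\theta$ serves both objectives and all $N$.

Finally, we let an arbitrary potential $\Phi$ replace the bonds in (5).

**Theorem 5.** *There are $L,m,B,c_0>0$ such that the following holds for $d=1$, all $N$, all $\theta>0$ and all $\varepsilon\in(0,1/4]$. Let $\Phi:\mathbb R^N\to\mathbb R$ be continuous and bounded below, and let*
$$\mu_U\propto\exp\Big(-\theta\sum_iU(y_i)-\Phi(\mathbf y)\Big).$$
*Suppose that $\mu_U(\max_iU(y_i)\le\min U+\varepsilon)\ge3/4$ for every $U$ satisfying Assumptions 1–2. Then some such $U$ has $C_{\rm P}(\mu_U)\ge c_0e^{1/(4N\varepsilon)}$.*

*Proof.* Fix three smooth functions:

- $F\ge0$, with $F(\pm2)=0$, $F\ge1$ on $[-1,1]$, and $F(x)=x^2$ for large $|x|$;
- $\chi$ nondecreasing, with $\chi=0$ on $(-\infty,-1/2]$ and $\chi=1$ on $[1/2,\infty)$;
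- $\varphi\ge0$ supported in $[-1,1]$, with $\varphi=1$ on $[-1/2,1/2]$.

The objectives $F+s\chi+u\varphi$, for $|s|\le2\varepsilon$ and $u\in\{0,1\}$, satisfy Assumptions 1–2 with common constants. Denote their measures by $\mu_{s,u}$. None of these objectives has an $\varepsilon$-optimal point in $[-1,1]$.

The $\varepsilon$-optimal points lie to the right of 1 when $s=-2\varepsilon$, and to the left of $-1$ when $s=2\varepsilon$. Since $\mu_{-2\varepsilon,1}\le e^{4N\theta\varepsilon}\mu_{2\varepsilon,1}$, the event $\{y_1>1\}$ gives $e^{4N\theta\varepsilon}\ge3$. Thus $\theta\ge1/(4N\varepsilon)$.

By continuity, some $s$ satisfies $\mu_{s,1}(y_1>1)=\mu_{s,1}(y_1<-1)$, and both are then at least $3/8$. Under $\mu_{s,0}$, all the $\varphi(y_i)$ vanish with probability at least $3/4$. Hence
$$\mu_{s,1}\le\tfrac43e^{-\theta\varphi(y_1)}\mu_{s,0}.$$
Under $\mu_{s,1}$, the function $\chi(y_1)$ therefore has variance at least $9/64$ and Dirichlet integral at most $\frac43\|\chi'\|_\infty^2e^{-\theta}$. The claim follows. ∎

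## V. Conclusions

With a fading consensus force and random exchanges of estimates, $N$ agents reduce the Arrhenius exponent of annealing by a factor of order $N$. Under Assumptions 1–4 and in fixed dimension, enough real or virtual agents make the cost polynomial in $1/\varepsilon$. Linear consensus with constant weights on a fixed graph remains exponential at every network size. We have not optimized the polynomial factors or the dependence of the constants on $d$. It remains open whether the degree $d+O(1)$ in Corollary 1 can be lowered to $d/2+O(1)$.
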